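# Iterated Stein Features and the Limits of Fisher Efficient Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching, kernel Stein discrepancies and the Discriminative Likelihood Estimator (DLE) fit an unnormalized model by evaluating it, and its derivatives, only at the data points. Such estimators can be Fisher efficient when the dimension is fixed. We determine how much information they can retain when it is not. Applying the Stein operator repeatedly to the sufficient statistic gives a hierarchy of closed-form estimators whose first level is score matching. For exponential families with spectral gap $\lambda$ and $j$-th derivatives bounded by $M_j$, we prove that the minimax fraction of information lost by an estimator using $r$ derivatives is $\exp(-\Theta(\sqrt\lambda\sum_{j\le r}M_{j-1}/M_j))$, up to a constant factor. The hierarchy attains this rate, with a sample size and a number of features that do not depend on the dimension. The Cramér–Rao bound can therefore be approached uniformly in the dimension if and only if the smoothness class is quasi-analytic. We also prove that each level is minimax, with the exact constant, among all estimators using as many derivatives.

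## 1 Introduction

Maximum Likelihood Estimation (MLE) attains the Cramér–Rao bound, but it needs the normalization term of the model. When this term is intractable, one can explore the model away from the data, by Markov chains [8] or by noise samples [11].

Another group of methods never leaves the data. Score Matching (SM) [13], minimum Stein discrepancy estimators [3] and DLE [15] use only derivatives of the unnormalized log density at the observations. Liu, Kanamori, Jitkrittum and Chen [15] showed that DLE is efficient when its Stein features span the score. They left open how to choose the features systematically.

In a fixed dimension, efficiency can be recovered by a nonparametric step [22], because the sample eventually fills the space. In high dimensions, where normalization is hardest, this argument is unavailable. We therefore ask how much Fisher information is accessible from derivatives at the data, uniformly in the dimension, and which features extract it.

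Our features are $\psi,T\psi,T^2\psi,\dots$, where $\psi$ is the sufficient statistic and $T$ is the Stein operator. We prove three results.

1. Their information loss is bounded by a quantity that depends only on the smoothness and the spectral gap of the model. A closed-form estimator achieves this with a dimension-free sample size (Theorems 1 and 2).
2. A lower bound of the same form holds for every estimator that evaluates the model only at the data. The loss can be driven to zero exactly under the Denjoy–Carleman condition for quasi-analyticity (Theorem 3). Infinite differentiability is not enough.
3. Among models on which a given level performs alike, that level is exactly minimax (Theorem 4). In particular, no choice of kernel or learned features that uses at most three derivatives of the model improves uniformly on SM.

## 2 Background

### 2.1 Problem: Model Inference from Derivatives at the Data

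We observe $X_1,\dots,X_n$, drawn independently from
$$p(x;\theta)=\exp\{\psi_0(x)+\theta^\top\psi(x)\}/Z(\theta),\qquad x\in\mathbb R^d,\quad\theta\in\Theta=[-1,1]^q,$$
where $\psi_0$ and $\psi$ are smooth. The score is $s=\psi-\mathbb E\psi$, and the Fisher information is $I=\mathbb E[ss^\top]$. Expectations are taken at the true parameter.

An estimator has **order $r$** if it is a possibly randomized function of the sample and of the values and partial derivatives, up to order $r$, of $\psi_0$ and $\psi$ at the sample points. Its computation time is unrestricted. SM has order 2. DLE and kernel Stein estimators have order 1 when their features or kernels are fixed in advance or learned from the sample.

For a class $\mathcal C$ of models with $q=1$, possibly of different dimensions $d$, define
$$R_n(\mathcal C,r)=\inf_{\hat\theta\text{ of order }r}\ \sup_{\mathcal C}\ \sup_{\theta\in\Theta}\ nI(\theta)\,\mathbb E(\hat\theta-\theta)^2 .$$
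Write $\underline R(\mathcal C,r)$ and $\overline R(\mathcal C,r)$ for its lower and upper limits as $n\to\infty$. The Cramér–Rao value is 1, so $1-1/R$ is the fraction of information lost.

### 2.2 Stein Features and DLE

The Stein operator of [15] is
$$T_\theta f=\Delta f+\nabla\log p(\cdot\,;\theta)\cdot\nabla f .$$
It acts componentwise, does not involve $Z$, and satisfies $\mathbb E[g\,T_\theta f]=-\mathbb E[\nabla g\cdot\nabla f]$. DLE solves
$$\min_\theta\max_\delta\sum_{l=1}^n\log\big(1+\delta^\top T_\theta f(X_l)\big).$$
Under the regularity conditions of [15], its inverse asymptotic variance is $\mathbb E[\Pi s(\Pi s)^\top]$, where $\Pi$ is the $L^2$ projection onto the span of the entries of $T_\theta f$.

A fixed finite set of features gives exact efficiency only when $Z$ has a closed form.

**Proposition 1.** *Let $q=1$, and let $f$ be a finite feature vector that does not depend on $\theta$ and satisfies $\mathbb ET_\theta f=0$. If $\Pi s=s$ for all $\theta$ in an interval, then $Z'/Z$ is a rational function there.*

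*Proof.* The functions $1$, $\psi$, $T_0f_j$ and $\nabla\psi\cdot\nabla f_j$ span a finite-dimensional space. In a basis of this space, $\psi=c+w^\top T_\theta f$ is a linear system in $(c,w)$ with coefficients polynomial in $\theta$. It is solvable for infinitely many $\theta$, so it has a solution that is rational in $\theta$. Taking expectations gives $Z'/Z=\mathbb E\psi=c(\theta)$. ∎

For an intractable model we thus need a sequence of features, and the issue is how fast the loss decreases along it.

## 3 Iterated Stein Features

### 3.1 The Features and Their Information

The **iterated features of level $k$** are
$$f_\theta=(\psi,\ T_\theta\psi,\ \dots,\ T_\theta^{k-1}\psi)\in\mathbb R^{kq}.$$
Let $I_k=\mathbb E[\Pi s(\Pi s)^\top]$ be the information they retain.

The operator $-T_\theta$ has a nonnegative self-adjoint realization in $L^2(p)$ [2]. For a unit vector $u$, let $\nu$ be the spectral measure of $u^\top s$. Its moments
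$$m_j=\int t^j\,d\nu(t)=\mathbb E\big[u^\top s\,(-T_\theta)^j u^\top s\big]$$
are the *spectral moments* of the model. If $P$ is a polynomial of degree at most $k$ with $P(0)=1$, then $u^\top s-P(-T_\theta)u^\top s$ lies in the span of $T_\theta f_\theta$. Hence
$$u^\top(I-I_k)u\ \le\ \mathcal E_k(\nu):=\min_{\deg P\le k,\ P(0)=1}\int P^2\,d\nu, \tag{1}$$
with equality when $q=1$. Level 1 is SM, for which $I_1=m_1^2/m_2$ in the scalar case.

### 3.2 A Closed-Form Estimator

Write $\hat{\mathbb E}$ for the sample mean, and fix a ridge parameter $\tau>0$.

1. Compute the SM estimate $\tilde\theta$ from the linear equation $\hat{\mathbb E}\,T_{\tilde\theta}\psi=0$.
2. With $f=f_{\tilde\theta}$, set
$$\hat\Sigma=\hat{\mathbb E}[T_{\tilde\theta}f\,(T_{\tilde\theta}f)^\top],\qquad \hat\Gamma_{ja}=\hat{\mathbb E}[\nabla f_j\cdot\nabla\psi_a],\qquad \hat W=(\hat\Sigma+\tau\,\mathrm{Id})^{-1}\hat\Gamma .$$
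3. Return
$$\hat\theta_k=\tilde\theta-(\hat W^\top\hat\Gamma)^{-1}\hat W^\top\hat{\mathbb E}\,T_{\tilde\theta}f. \tag{2}$$

If an inverse does not exist or the result lies outside $[-2,2]^q$, return 0.

Since $T_\theta$ is affine in $\theta$, (2) is the root of $\hat{\mathbb E}\,T_\theta(\hat W^\top f)=0$. It is therefore the DLE with the fitted features $\hat W^\top f$. It has order $2k$.

## 4 Fisher Efficiency in Arbitrary Dimension

**Notations:** $\nabla^jf$ is the tensor of $j$-th derivatives, $|\cdot|$ is the Euclidean norm of all entries of a tensor, and $\|\cdot\|_\alpha$ is the $L^\alpha(p)$ norm. Fix $\lambda>0$ and positive numbers $\mu_1,\mu_2,\dots$ with $\mu_j/j$ nondecreasing. Put
$$M_j=\mu_1\cdots\mu_j,\qquad M_0=1,\qquad S_r=\sqrt\lambda\sum_{j=1}^r\frac1{\mu_j}.$$

The following assumptions are made for all $\theta\in\Theta$ and all unit vectors $u$.

**Assumption 1** (Spectral gap). $\lambda\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$.

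**Assumption 2** (Smoothness). For every $j\ge1$, the map $x\mapsto\nabla^j\log p(x;\theta)$ is $M_{j+1}$-Lipschitz, and $\|\nabla^j(u^\top\psi)\|_2\le M_j$.

**Assumption 3** (Scale). $u^\top I(\theta)u\ge1/2$.

Let $\mathcal P_q(\lambda,\mu)$ be the class of all such models, in all dimensions $d$. The choice $\mu_j=Aj$ describes analytic models. Appendix A gives examples, including graphical models and neural network energies. By the Denjoy–Carleman theorem [5], the smoothness class defined by $(M_j)$ is quasi-analytic exactly when $S_r\to\infty$.

MLE has no difficulty with these classes. Its normalized risk is at most $1+O(n^{-1/2})$ uniformly on $\mathcal P_1(\lambda,\mu)$ (Section B.2).

### 4.1 Dimension-Free Efficiency of Iterated Features

**Theorem 1.** *For every model in $\mathcal P_q(\lambda,\mu)$, every $\theta$ and every $k\ge1$,*
$$\big(1-3e^{-S_{2k+1}/8}\big)\,I\ \preceq\ I_k\ \preceq\ I .$$

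See Section B.1 for the proof. Each application of $T_\theta$ sums over $d$ coordinates, but Bochner's identity prevents $d$ from entering the spectral moments. A quantitative form of Carleman's criterion then bounds (1).

Let $\Sigma$ and $\Gamma$ be the population versions of $\hat\Sigma$ and $\hat\Gamma$ at the true parameter. The matrix $I_{k,\tau}=\Gamma^\top(\Sigma+\tau\,\mathrm{Id})^{-1}\Gamma$ increases to $I_k$ as $\tau\downarrow0$.

**Theorem 2** (Finite-sample risk). *There is a constant $C$, depending only on $\lambda,\mu,q,k,\tau$, such that on $\mathcal P_q(\lambda,\mu)$*
$$n\,\mathbb E\big[(\hat\theta_k-\theta)(\hat\theta_k-\theta)^\top\big]\ \preceq\ I_{k,\tau}^{-1}+Cn^{-1/6}\,\mathrm{Id}.$$

The proof is in Section B.2.

### 4.2 The Denjoy–Carleman Threshold

Our main result shows that the sum $S_r$ governs every estimator of order $r$.

**Theorem 3.** *Let $\mu_1\ge1200\sqrt\lambda$ and $\mathcal P=\mathcal P_1(\lambda,\mu)$. For every $r\ge2$,*
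$$e^{-2400\,S_r}\ \le\ 1-\frac1{\underline R(\mathcal P,r)}\ \le\ 1-\frac1{\overline R(\mathcal P,r)}\ \le\ 3e^{-S_r/8}.$$
*In particular, the minimax risk tends to the Cramér–Rao bound as $r\to\infty$ if and only if $\sum_jM_{j-1}/M_j=\infty$.*

The proof is in Sections B.2–B.4. The upper bound is achieved by (2) as $\tau\downarrow0$. The lower bound already holds for product distributions in dimension $d=n^5$. Three cases illustrate the range of behavior.

| Smoothness class | $\mu_j$ | Minimax information loss as $r\to\infty$ |
|---|---|---|
| Analytic | $Aj$ | $r^{-\Theta(\sqrt\lambda/A)}$ |
| Denjoy | $Aj\log(ej)$ | $(\log r)^{-\Theta(\sqrt\lambda/A)}$ |
| Gevrey, $\alpha>1$ | $Aj^\alpha$ | bounded away from zero |

The lower bound rests on the following observation. An efficient estimator must compare the sample mean of $\psi$ with its mean under the model. Adding a constant to $\psi$ changes neither the distributions nor any derivative. If $\psi$ is a Gaussian random function and the sample points are far apart, a change of $\theta$ shifts both the observed values and the observed derivatives. An unknown constant can cancel the part of the shift in the values that the derivatives do not predict. The information lost is thus a prediction error, which we bound from below.

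### 4.3 Exact Optimality of Each Level

For $q=1$, the efficiency of level $k$ depends only on $m_0,\dots,m_{2k}$. Given these numbers, no estimator of the same order can guarantee more.

**Theorem 4.** *Let $\nu$ be a probability measure on $(0,\infty)$ with finite moments and infinite support, and let $k\ge1$. For each $\varepsilon>0$ one can choose $\lambda,A>0$ so that the following holds. Let $\mathcal C_\varepsilon$ consist of the models in $\mathcal P_1(\lambda,(Aj)_{j\ge1})$ whose spectral moments $m_0,\dots,m_{2k}$ are within $\varepsilon$ of those of $\nu$ at every $\theta$. Then $\mathcal C_\varepsilon$ is nonempty, and for $r\in\{2k,2k+1\}$,*
$$\lim_{\varepsilon\to0}\underline R(\mathcal C_\varepsilon,r)=\lim_{\varepsilon\to0}\overline R(\mathcal C_\varepsilon,r)=\frac1{1-\mathcal E_k(\nu)} .$$
*This value is attained by $\hat\theta_k$ as $\tau\downarrow0$.*

See Section B.5 for the proof. In this minimax sense, $I_k^{-1}$ takes the place of the Cramér–Rao bound for estimators of order $2k$ or $2k+1$. For $k=1$ it is the variance $m_2/m_1^2$ of SM.

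## 5 Related Works

**Efficient estimation of unnormalized models.** The projection formula and the suggestion $f=\psi$ come from [15]. Uehara et al. [22] obtain efficiency from a nonparametric density estimate, in a fixed dimension. Ebner et al. [7] derive efficient Stein test functions, whose evaluation can require the normalization term. Nagai and Yano [17] improve on SM within Stein's method of moments and characterize when SM is efficient. To our knowledge, no earlier result approaches the Cramér–Rao bound at a dimension-free rate from derivatives at the data, or gives a matching bound for all such estimators. The weighting in (2) is that of the generalized method of moments [12].

**Score matching.** Koehler, Heckett and Risteski [14] relate the efficiency of SM to isoperimetry, and Pabbaraju et al. [18] show that it is within a polynomial factor of MLE for polynomial energies. The statistical lower bounds in [14] concern SM itself and come from sparse cuts. Ours apply to every estimator of a given order and hold under a spectral gap. Our notion of order extends that of local scoring rules [20].

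**Moment problems.** Iterating a generator on an observable underlies Mori's continued fraction [16] and the study of operator growth [19]. The link between such iterates and quasi-analyticity is classical [6]. Lemma 2 quantifies the standard proof of Carleman's criterion [1, 5]. The relation between extremal polynomials, prediction and estimation of the mean of a stationary process is developed in [10], and Section B.4 uses Szegő's argument through Jensen's inequality.

## 6 Conclusion and Discussion

Iterating the Stein operator is a systematic choice of features, and it is minimax optimal among methods that evaluate the model only at the data. Such methods can approach Fisher efficiency uniformly in the dimension precisely on quasi-analytic classes.

The results concern information, not computation, and high-order derivatives can be expensive to evaluate. The constants in the exponents of Theorem 3 do not match. It also remains open how slowly $d$ may grow with $n$ before the lower bound fails.

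# Supplementary

## A Examples

**Example 1** (Graphical models). Let $\psi_0$ and $\sqrt d\,\psi$ be sums of local terms. Suppose each term involves at most $D$ coordinates and each coordinate appears in at most $D$ terms. Suppose also that the $j$-th derivatives of each term are bounded by $B^jj!$, for $j\ge2$ in $\psi_0$ and for $j\ge1$ in $\sqrt d\,\psi$. Each entry of a derivative tensor then receives at most $D$ contributions from each sum. So Assumption 2 holds with $\mu_j=Aj$, where $A$ does not depend on $d$. Assumption 1 holds, for instance, if the densities are $\lambda$-strongly log-concave.

**Example 2** (Neural network energies). Let $e^{\psi_0}$ be Gaussian and let $\psi$ be a fixed tanh network. Then $\psi$ extends to a bounded holomorphic function on a tube around $\mathbb R^d$. Cauchy's estimates give Assumption 2 with $\mu_j=Aj$. Assumption 1 holds because $p$ is a bounded perturbation of a Gaussian [2].

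**Example 3** (Polynomial energies). These violate Assumption 2 when the degree exceeds 2, but Lemma 2 below applies directly. Fix $d$ and $\theta$. Let $-\log p$ have even degree $m$ and a positive definite leading form, and let $\psi$ be a scalar polynomial. Such a density has a spectral gap [2].

Given $j$, put $L=j^{1/m}$ and measure a polynomial $\sum c_\alpha x^\alpha$ by $\sum|c_\alpha|L^{|\alpha|}$. On polynomials of degree $O(j)$, differentiation and multiplication by $\partial_i\log p$ each increase this norm by a factor $O(j/L)$. The $L^2(p)$ norm is at most $C^j$ times this norm. Hence $m_j^{1/2}\le(Cj^{1-1/m})^j$, and Lemma 2 gives $1-I_k/I\le3\exp(-ck^{1/m})$. Here $c>0$ depends on the model.

## B Proofs

We write $T=T_\theta$. Since $\mu_j/j$ is nondecreasing,
$$\binom NjM_jM_{N-j}\le M_N,\qquad M_j\ge j!\,\mu_1^j. \tag{3}$$

Up to a constant, each component of $\psi$ is half the difference of two log densities. So its $j$-th derivative tensor is $M_{j+1}$-Lipschitz for $j\ge1$. In a fixed model, all derivatives of $\psi$ and $\log p$ therefore grow at most polynomially, while Assumption 1 gives exponential tails. This justifies the integrations by parts below. A cutoff argument also places $s$ in the domain of every power of $T$.

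### B.1 Proof of Theorem 1

**Lemma 1.** *For $j\ge1$, we have $m_j\le8^jM_j^2$.*

*Proof.* The integrated Bochner identity [2] reads
$$\|Tg\|_2^2=\|\nabla^2g\|_2^2-\mathbb E[\nabla g^\top(\nabla^2\log p)\nabla g].$$
Summing over the entries of a tensor field $F$ gives
$$\|TF\|_2\le\|\nabla^2F\|_2+\mu_2\|\nabla F\|_2. \tag{4}$$
Assumption 2 says that $|\nabla^j(v\cdot\nabla\log p)|\le M_{j+1}|v|$ for every vector $v$ and $j\ge1$. Leibniz's rule therefore gives the pointwise bound
$$|\nabla^iTf-T\nabla^if|\le\sum_{j=1}^i\binom ijM_{j+1}|\nabla^{i-j+1}f| . \tag{5}$$

Suppose $\|\nabla^if\|_2\le c\,2^iM_{i+l}$ for all $i\ge1$. Let $i\ge0$ and $N=i+l+2$. By (3)–(5), together with $\mu_2\le\mu_N$ and $\binom ij\le\binom N{j+1}$,
$$\|\nabla^iTf\|_2\le cM_N\Big(2^{i+2}+2^{i+1}+\sum_{j\ge1}2^{i-j+1}\Big)=8c\,2^iM_N .$$
Starting from $f=u^\top\psi$, induction gives $\|\nabla^iT^kf\|_2\le8^k2^iM_{i+2k}$ whenever $i+k\ge1$. The lemma follows because $m_{2k}=\|T^kf\|_2^2$ for $k\ge1$ and $m_{2k+1}=\|\nabla T^kf\|_2^2$. ∎

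For a symmetric probability measure $\sigma$ on $\mathbb R$ and $y\ge0$, define
$$\Lambda_r(\sigma,y)=\min\Big\{\int|R|^2d\sigma:\ R\in\mathbb C[\omega],\ \deg R\le r,\ R(\mathrm iy)=1\Big\}.$$
If $\sigma$ has orthonormal polynomials $p_0,\dots,p_r$, then Cauchy–Schwarz gives $1/\Lambda_r=\sum_{j\le r}|p_j(\mathrm iy)|^2$.

**Lemma 2.** *Let $\nu$ be a probability measure on $[\lambda,\infty)$ with $\int t^jd\nu\le(\beta_1\cdots\beta_j)^2$ for all $j\ge1$, where $\beta_j$ is positive and nondecreasing. Then*
$$\mathcal E_k(\nu)\le3\prod_{j=1}^{2k+1}\big(1+\sqrt{2\lambda}/\beta_j\big)^{-1/2}.$$

*Proof.* If $\nu$ has at most $k$ support points, then $\mathcal E_k=0$. Otherwise put $r=2k+1$ and $y=\sqrt{\lambda/2}$. Let $\sigma$ be the law of $\pm\sqrt{t-y^2}$, where $t\sim\nu$ and the sign is uniform. It has more than $r$ support points, all with $|\omega|\ge y$.

Write the minimizer for $\Lambda_r(\sigma,y)$ as $R(\omega)=R_0(\omega^2)+\omega R_1(\omega^2)$, and set
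$$P(t)=\operatorname{Re}\big[R_0(t-y^2)+\mathrm iyR_1(t-y^2)\big].$$
Then $\deg P\le k$ and $P(0)=1$. The even and odd parts of $R$ are orthogonal and $|\omega|\ge y$, so $\mathcal E_k(\nu)\le2\Lambda_r(\sigma,y)$.

The orthonormal polynomials satisfy $\omega p_j=a_{j+1}p_{j+1}+a_jp_{j-1}$, with $a_j>0$ for $1\le j\le r$. Writing $p_j(\mathrm iy)=\mathrm i^jh_j$ gives $yh_j=a_{j+1}h_{j+1}-a_jh_{j-1}$. Let $K_j=\sum_{l\le j}h_l^2$. Multiplying by $h_j$ and summing yields $yK_{j-1}=a_jh_{j-1}h_j$. For $j\ge2$ we deduce
$$K_j-K_{j-2}\ge2h_{j-1}h_j\ge(2y/a_j)K_{j-2}.$$
Also $K_0=1$ and $K_1=1+y^2/a_1^2\ge\frac12(1+2y/a_1)$. Therefore
$$K_r^2\ge K_rK_{r-1}\ge\tfrac12\prod_{j\le r}(1+2y/a_j).$$

The product $a_1\cdots a_j$ is the least $L^2(\sigma)$ norm of a monic polynomial of degree $j$. It is thus at most $\beta_1\cdots\beta_j$. The function $H(v)=\log(1+2ye^v)$ is convex and increasing, so
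$$\sum_{j\le r}\big[H(-\log a_j)-H(-\log\beta_j)\big]\ge\sum_{j\le r}H'(-\log\beta_j)\log(\beta_j/a_j)\ge0 .$$
The last step is summation by parts: the weights $H'(-\log\beta_j)$ are nonnegative and nonincreasing, and the partial sums of $\log(\beta_j/a_j)$ are nonnegative. So we may replace $a_j$ by $\beta_j$ in the bound on $K_r=1/\Lambda_r$. Since $2\sqrt2<3$, the lemma follows. ∎

*Proof of Theorem 1.* By Assumptions 1 and 3 and Lemma 1, the measure $\nu/m_0$ satisfies the hypothesis of Lemma 2 with $\beta_j=4\mu_j$. Since $\lambda/2\le\lambda m_0\le m_1\le\mu_1^2$, we have $\sqrt{2\lambda}/\beta_j\le1/2$. Now use $\log(1+v)\ge3v/4$ on $[0,1/2]$ to obtain
$$\mathcal E_k(\nu/m_0)\le3e^{-S_{2k+1}/8}. \tag{6}$$
Together with (1), this proves the theorem. ∎

### B.2 Proof of Theorem 2 and of the Upper Bound in Theorem 3

Consider tensor fields $F$ that are defined for each model and parameter, and whose derivatives have polynomial growth. Call $F$ *tame* if, for every $j\ge0$ and $\alpha<\infty$, the norm $\|\nabla^jF\|_\alpha$ is bounded over $\mathcal P_q(\lambda,\mu)$ and $\Theta$.

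**Lemma 3.** *The score is tame. If $f$ and $g$ are tame, so are $\nabla f\cdot\nabla g$ and $Tf$.*

*Proof.* Applying Assumption 1 to $|g|^{\alpha/2}$ and using Hölder's inequality gives
$$\|g\|_\alpha^2\le\|g\|_{\alpha/2}^2+\frac{\alpha^2}{4\lambda}\|\nabla g\|_\alpha^2 .$$
Use this for $\alpha=4,8,\dots$, first with the Lipschitz functions $g=|\nabla^j\psi_a|$ and then with $g=s_a$. This shows that $s$ is tame. Products are handled by Leibniz's rule and Hölder's inequality.

By (5), it remains to bound $\|TF\|_\alpha$ for every tame tensor field $F$. For $\alpha=2$ this is (4). Suppose it holds for some $\alpha\ge2$, and put $G=TF$ and $\gamma=3\alpha/2$. Then $\|\nabla G\|_\alpha$ is bounded, by (5). Integration by parts gives
$$\mathbb E|G|^\gamma=-\mathbb E\big\langle\nabla F,\nabla(|G|^{\gamma-2}G)\big\rangle\le(\gamma-1)\,\mathbb E\big[|\nabla F|\,|\nabla G|\,|G|^{\gamma-2}\big].$$
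Hence $\|G\|_\gamma^2\le(\gamma-1)\|\nabla F\|_{3\alpha}\|\nabla G\|_\alpha$. Induction on the exponent completes the proof. ∎

*Proof of Theorem 2.* Expand the polynomial $\theta'\mapsto f_{\theta'}$ as $\sum_\beta(\theta'-\theta)^\beta f^{(\beta)}$. Each coefficient is built from $\psi$ by the operations $f\mapsto Tf$ and $f\mapsto\nabla\psi_a\cdot\nabla f$.

Consider the entries of $Tf^{(\beta)}$ and $\nabla\psi_a\cdot\nabla f^{(\beta)}$, together with their pairwise products. Their number depends only on $k$ and $q$, and Lemma 3 bounds their twelfth moments. With probability $1-O(n^{-2})$, all their sample means are within $n^{-1/3}$ of their expectations. We work on this event, with $n$ large. All implied constants are uniform over the class.

The matrix $\mathbb E[\nabla\psi_a\cdot\nabla\psi_b]$ is at least $\frac\lambda2\mathrm{Id}$, so $\tilde\theta-\theta=O(n^{-1/3})$. Consequently $\hat\Sigma$, $\hat\Gamma$ and $\hat W$ are within $O(n^{-1/3})$ of $\Sigma$, $\Gamma$ and $W=(\Sigma+\tau\,\mathrm{Id})^{-1}\Gamma$. Each $Tf^{(\beta)}$ has mean zero, so
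$$\hat{\mathbb E}\,Tf_{\tilde\theta}=\hat{\mathbb E}\,Tf_\theta+O(n^{-2/3}).$$
Keeping only the feature $u^\top\psi$ shows that $u^\top I_{k,\tau}u\ge m_1^2/(m_2+\tau)$, which is bounded away from zero. Thus (2) gives
$$\hat\theta_k-\theta=-(\hat W^\top\hat\Gamma)^{-1}\hat W^\top\hat{\mathbb E}\,Tf_{\tilde\theta}=-I_{k,\tau}^{-1}W^\top\hat{\mathbb E}\,Tf_\theta+O(n^{-2/3}).$$
The leading term has covariance at most $I_{k,\tau}^{-1}/n$, because $W^\top\Sigma W\preceq I_{k,\tau}$. Off the event the estimator is bounded, which contributes $O(n^{-2})$. Small $n$ are absorbed into $C$. ∎

*Upper bound in Theorem 3.* Take $k=\lfloor r/2\rfloor$. For a polynomial $P$ with $P(0)=1$, let $w(P)$ be the vector of its other coefficients. Then
$$1-I_{k,\tau}/I\le\min_{\deg P\le k,\ P(0)=1}\Big\{\int P^2\,d(\nu/I)+2\tau|w(P)|^2\Big\}.$$
The probability measures on $[\lambda,\infty)$ with $j$-th moments at most $16^jM_j^2$ form a weakly compact set. All moments are continuous on this set, and (6) holds throughout it. Given $\varepsilon>0$, there is therefore a finite list of polynomials such that every measure in the set gives one of them a squared norm below $3e^{-S_r/8}+\varepsilon$. Apply Theorem 2, and let $\tau\downarrow0$ and then $\varepsilon\downarrow0$. ∎

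*The risk of MLE.* For $q=1$, the map $\theta\mapsto\mathbb E\psi$ has derivative $I\ge1/2$ and second derivative $\mathbb Es^3$, which is bounded by Lemma 3. Hence the MLE over $\Theta$ satisfies $I|\hat\theta-\theta|\le|\hat{\mathbb E}s|+C(\hat{\mathbb E}s)^2$. Since $\mathbb Es^4$ is bounded, its normalized risk is at most $1+O(n^{-1/2})$.

### B.3 A Random Model

Put $y=6\sqrt\lambda$, $\mu_j'=\mu_j/100$ and $M'_j=100^{-j}M_j$. We assume $\mu_1'\ge2y$, which is the hypothesis of Theorem 3. Let $\sigma_0$ be a symmetric, absolutely continuous, compactly supported probability measure with
$$\int\omega^{2j}d\sigma_0\le4M_j'^2\qquad(j\ge0). \tag{7}$$
Fix $\eta\in(0,1)$ and set
$$\sigma=(1-\eta)\sigma_0+\eta\,(2/y)e^{-4|\omega|/y}\,d\omega .$$
The second component has moments $(2j)!\,(y/4)^{2j}\le M_j'^2$, so $\sigma$ also satisfies (7). The order $r$ and the measure $\sigma$ stay fixed as $n\to\infty$, and implied constants may depend on them.

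Let $d=n^5$, and define $b$ by $e^{yb}=\sqrt d$. Put
$$\rho(x)=\tfrac y4\operatorname{sech}^2(yx/2),\qquad g(x)=\kappa\operatorname{sech}(y(x-b)),$$
where $\kappa$ is chosen so that $d\int g^2\rho=1$. Since $\rho(x)\asymp e^{-y|x|}$,
$$\kappa\asymp d^{-1/4},\qquad d\Big(\int g\rho\Big)^2=O(d^{-1/2}\log^2d)=o(n^{-2}),\qquad d\,g(x)^2\rho(x)\le Ce^{-y|x-b|}. \tag{8}$$

Let $\xi_1,\dots,\xi_d$ be independent copies of a centered stationary Gaussian process $\xi$ with spectral measure $\sigma$, and let $\phi_i=g\xi_i$. The random model is
$$\psi_0(x)=\sum_{i=1}^d\log\rho(x_i),\qquad\psi(x)=\sum_{i=1}^d\phi_i(x_i). \tag{9}$$
A coordinate contributes appreciably to $\psi$ only on the rare occasions when it is near $b$. Different observations therefore involve essentially different $\xi_i$.

**Lemma 4.** *With probability tending to one, (9) belongs to $\mathcal P_1(\lambda,\mu)$. Uniformly in $\theta\in\Theta$,*
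$$I(\theta)=1+o_P(1),\qquad\log Z(\theta)=\theta^2/2+o_P(1/n).$$

*Proof.* The process $\xi$ extends holomorphically to $|\operatorname{Im}z|<2/y$, with bounded variance on smaller strips. By the mean value inequality, the supremum of $|\operatorname{sech}(yz)\xi(z)|$ over $|\operatorname{Im}z|\le1/y$ is at most a constant times the integral of $e^{-y|\operatorname{Re}z|}|\xi(z)|$ over $|\operatorname{Im}z|\le3/(2y)$. So this supremum has all moments. Stationarity and a union bound give
$$\epsilon_n:=\max_i\sup_{|\operatorname{Im}z|\le1/y}|\phi_i(z)|=O_P(\kappa d^{1/100})=o_P(1/n).$$

*Spectral gap.* Let $F$ be the distribution function of $\rho$. Then $\rho=yF(1-F)\ge\frac y2\min(F,1-F)$. Cheeger's inequality [4] shows that $\rho$ has gap at least $y^2/16=9\lambda/4$. Each factor of $p(\cdot\,;\theta)$ is within a factor $e^{\pm2\epsilon_n}$ of $\rho$. Bounded perturbation and tensorization [2] give Assumption 1.

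*Smoothness of $\log p$.* We have $(\log\rho)'=-y\tanh(yx/2)$, and $|\tanh|\le1$ on $|\operatorname{Im}z|\le\pi/4$. When $\epsilon_n\le1$, Cauchy's estimates give
$$|(\log\rho+\theta\phi_i)^{(j)}|\le2\,j!\,y^j\le M_j\qquad(j\ge1). \tag{10}$$
The derivative tensors of $\log p$ are diagonal, so the first part of Assumption 2 follows.

*Smoothness of $\psi$.* For real $v$ and $|z|\le1$, we have $|\operatorname{sech}(v+z)|\le6\operatorname{sech}v$. Hence $|g^{(l)}|\le6\,l!\,y^lg\le6\cdot2^{-l}M'_lg$. By Leibniz's rule, (3) and (7), the variable $\phi_i^{(j)}(x)$ has standard deviation at most $24M'_jg(x)$.

So $\sum_i\int\rho\,(\phi_i^{(j)})^2$ has mean at most $(24M'_j)^2$ and variance at most $3(24M'_j)^4/d$. For $j\ge1$, it exceeds $M_j^2/2$ with probability $O(100^{-4j}/d)$. Summing over $j$ and using the density comparison gives the second part of Assumption 2.

*Information and normalization term.* By independence and (8),
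$$\sum_i\int\rho\phi_i^2=1+O_P(d^{-1/2}),\qquad\sum_i\int\rho\phi_i=o_P(1/n),\qquad\sum_i\Big(\int\rho|\phi_i|\Big)^2=o_P(n^{-2}).$$
The density comparison now gives $I(\theta)=1+o_P(1)$, and hence Assumption 3. Finally, expand $\log Z=\sum_i\log\int\rho e^{\theta\phi_i}$ to second order. The remainder is $O_P(\epsilon_n)+o_P(n^{-2})$. ∎

For points $x_1,\dots,x_n\in\mathbb R$, let
$$v(x_1,\dots,x_n)=\operatorname{Var}\big(\xi(x_1)\ \big|\ (g\xi)^{(j)}(x_l),\ 1\le j\le r,\ 1\le l\le n\big).$$
Let $\delta_n$ be the mean of $v$ when the points are independent, $x_1$ has density $d\,g^2\rho$, and the others have density $\rho$.

**Lemma 5.** $\liminf_n\delta_n\ge\Lambda_r(\sigma,y)>0$.

*Proof.* First use only the derivatives at $x_1$. Any linear prediction error has the form
$$\xi(x_1)-\sum_{j=1}^rc_j(g\xi)^{(j)}(x_1)=Q(\partial)\xi(x_1)$$
for a real polynomial $Q$ of degree at most $r$. Replacing $\xi$ by $1/g$ in this identity gives $Q(\partial)(1/g)(x_1)=1/g(x_1)$. The function $1/g$ is a positive combination of $e^{yx}$ and $e^{-yx}$. So a convex combination of $Q(y)$ and $Q(-y)$ equals 1, and one of them is at least 1. By the symmetry of $\sigma$,
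$$\operatorname{Var}\big(Q(\partial)\xi(x_1)\big)=\int|Q(\mathrm i\omega)|^2d\sigma\ge\Lambda_r(\sigma,y). \tag{11}$$
This number is positive because $\sigma$ has infinite support.

We next show that the other points do not help. By (8),
$$\Delta_n:=\sum_{l\ge2}e^{-y(x_1-x_l)/2}=O_P(nd^{-1/4})=o_P(1).$$
Consider any deterministic sequence of configurations with $\Delta_n\to0$, translated so that $x_1=0$. Let $\mathcal H$ be the closed linear span of $\xi$. Let $\Pi_n$ be the projection onto the span of $\xi^{(j)}(x_l)$ for $0\le j\le r$ and $l\ge2$. We claim that $\Pi_n\to0$ strongly.

Identify $G\in\mathcal H$ with the function $\zeta(x)=\operatorname{Cov}(G,\xi(x))$. The spectral representation gives
$$\operatorname{Var}G=\|\zeta\|_\sigma^2:=(2\pi)^{-2}\int|\hat\zeta|^2/\sigma',$$
where $\sigma'$ is the density of $\sigma$. Every real $\zeta$ of finite norm arises in this way, and band-limited functions in $L^2(\mathbb R)$ are dense. Fix such a band-limited $\zeta$ and put
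$$B_n(z)=\prod_{l\ge2}\tanh\big(y(z-x_l)/4\big)^{r+1}.$$
On $|\operatorname{Im}z|\le2/y$, this function is holomorphic and satisfies
$$|B_n|\le1,\qquad|1-B_n(z)|\le2(r+1)\Delta_ne^{-y\operatorname{Re}z/2}.$$
Since $1/\sigma'\le Ce^{4|\omega|/y}$, Plancherel's theorem and dominated convergence give
$$\|\zeta-\zeta B_n\|_\sigma^2\le C\sum_\pm\int_{\mathbb R}\big|\big(\zeta(1-B_n)\big)(t\pm2\mathrm i/y)\big|^2dt\longrightarrow0 .$$
The function $\zeta B_n$ vanishes to order $r+1$ at each $x_l$ with $l\ge2$, so it lies in the kernel of $\Pi_n$. This proves the claim.

Strong convergence is uniform on the unit ball of the finite-dimensional space $\{Q(\partial)\xi(0):\deg Q\le r\}$. Together with (11), this gives $v\ge(1-o_P(1))\Lambda_r(\sigma,y)$. Since $v\ge0$, the lemma follows. ∎

**Lemma 6.** *Let $\mathcal C\subset\mathcal P_1(\lambda,\mu)$ be closed under adding constants to $\psi$, and suppose it contains (9) with probability tending to one. Then*
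$$\underline R(\mathcal C,r)\ge\frac1{1-\Lambda_r(\sigma,y)} .$$

*Proof.* Fix $H>0$. Draw $\theta$, independently of the $\xi_i$, from the density proportional to $\cos^2(\pi\sqrt n\,\theta/2H)$ on $[-H/\sqrt n,H/\sqrt n]$. This prior has Fisher information $\pi^2n/H^2$. We may clip any estimator to this interval, so that $n(\hat\theta-\theta)^2\le4H^2$.

Present the estimator with the model (9), with the constant $-\delta_n\theta$ added to $\psi$. This constant does not affect the law of the sample $X=(X_{li})_{l\le n,\,i\le d}$. Put $Y_l=\sum_i\phi_i(X_{li})$, and let $D$ collect all $\phi_i^{(j)}(X_{li})$ with $1\le j\le r$. An estimator of order $r$ is then a function of
$$(X,\ D,\ Y-\delta_n\theta\mathbf 1).$$

*Covariances.* Let $\mathbb P_\theta$ be the joint law of the $\xi_i$ and $X$. Under $\mathbb P_0$ they are independent, so $(D,Y)$ is Gaussian given $X$. Put $U=Y-\mathbb E_0[Y\mid X,D]$. Let $C_Y$ and $C_U$ be the covariance matrices of $Y$ and $U$ given $X$.

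Each matrix is a sum of $d$ independent terms, one for each coordinate. The $(l,l')$ entry of the $i$-th term is at most $g(X_{li})g(X_{l'i})$ in absolute value. By (8), the absolute values of all off-diagonal entries have total expectation $o(1)$. The diagonal entries have means 1 and $\delta_n$ respectively, and variances at most $d\int g^4\rho\le\kappa^2$. Since $n\kappa\to0$,
$$\sum_{l,l'}|(C_Y-\mathrm{Id})_{ll'}|=o_P(1),\qquad\sum_{l,l'}|(C_U-\delta_n\mathrm{Id})_{ll'}|=o_P(1). \tag{12}$$

*A Gaussian experiment.* Define the probability measure $\mathbb Q_\theta$ by
$$\frac{d\mathbb Q_\theta}{d\mathbb P_0}=L_\theta:=\exp\big(\theta\,\mathbf 1^\top Y-\tfrac12\theta^2\,\mathbf 1^\top C_Y\mathbf 1\big).$$
By Lemma 4 and (12),
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=Z(\theta)^{-n}e^{\theta\mathbf 1^\top Y}=L_\theta\,e^{o_P(1)} .$$
The law of $X$ is the same under $\mathbb Q_\theta$ as under $\mathbb P_0$. The event $\mathbf 1^\top C_Y\mathbf 1\le2n$ has probability tending to one under this law, and on it $\mathbb E_0[L_\theta^2\mid X]\le e^{2H^2}$. Cauchy–Schwarz therefore gives
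$$\|\mathbb P_\theta-\mathbb Q_\theta\|_{\mathrm{TV}}=\mathbb E_0\big[L_\theta(1-e^{o_P(1)})_+\big]\to0,$$
uniformly over the support of the prior. Since the loss is bounded, we may compute the Bayes risk under $\mathbb Q_\theta$.

*Information.* Under $\mathbb Q_\theta$ and given $X$, the vectors $D$ and $U$ are independent Gaussian shifts. The observation is equivalent to $(X,D,U-\delta_n\theta\mathbf 1)$. The Fisher information in $D$ is
$$\mathbf 1^\top(C_Y-C_U)\mathbf 1=n(1-\delta_n)+o_P(1).$$
The last component has law $\mathcal N(\theta(C_U-\delta_n\mathrm{Id})\mathbf 1,\ C_U)$. Its information is $o_P(1)$, by (12) and Lemma 5.

The van Trees inequality [9] bounds the Bayes risk from below by the reciprocal of the sum of the data and prior information. Applying it conditionally on $X$ gives
$$\liminf_n\ n\,\mathbb E(\hat\theta-\theta)^2\ge\frac1{1-\Lambda_r(\sigma,y)+\pi^2/H^2}.$$
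Models outside $\mathcal C$ contribute $o(1)$ to the left side, and $I(\theta)=1+o_P(1)$. So the same bound holds for $\underline R(\mathcal C,r)$. Let $H\to\infty$. ∎

### B.4 Proof of the Lower Bound in Theorem 3

It remains to choose $\sigma_0$. Put $\Omega=\mu'_r$, and let $\chi$ be the harmonic measure of $\mathbb C\setminus[-\Omega,\Omega]$ seen from $\mathrm iy$. This is a symmetric, absolutely continuous probability measure on $[-\Omega,\Omega]$ [21].

Brownian motion started at $\mathrm iy$ first meets the real line at a Cauchy point of scale $y$. Either that point lies in the segment, or the eventual hitting point of the segment has smaller modulus. So $|\omega|$ under $\chi$ is stochastically dominated by the modulus of this Cauchy variable. In particular, for every $\beta>0$,
$$\chi([-y,y])\ge\tfrac12,\qquad\int\log(1+\omega^2/\beta^2)\,d\chi\le2\log(1+y/\beta)\le2y/\beta. \tag{13}$$

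Define
$$w(\omega)=\prod_{j\le r}(1+\omega^2/\mu_j'^2)^{-1},\qquad d\sigma_0=\frac{w\,d\chi}{\int w\,d\chi}.$$
Since $\mu_j'\ge2yj$, we have $w\ge e^{-\pi^2/24}$ on $[-y,y]$. Hence $\frac14\le\int w\,d\chi\le1$. On the segment, $\omega^{2j}w(\omega)\le M_j'^2$ for all $j$. For $j\le r$ this follows from the definition of $w$, and for $j>r$ we also use $|\omega|\le\mu'_r$. Thus (7) holds.

Let $R$ have degree at most $r$ and $R(\mathrm iy)=1$. The Green function of the slit plane with pole at infinity equals $\operatorname{arsinh}(y/\Omega)\le y/\Omega$ at $\mathrm iy$. Subtracting $r$ times this function from $\log|R|$ leaves a subharmonic function that is bounded above. Therefore
$$0=\log|R(\mathrm iy)|^2\le\frac{2ry}\Omega+\int\log|R|^2\,d\chi .$$
By Jensen's inequality, (13) and $r/\Omega\le\sum_{j\le r}1/\mu'_j$,
$$\log\int|R|^2w\,d\chi\ \ge\ \int\log|R|^2d\chi+\int\log w\,d\chi\ \ge\ -4y\sum_{j\le r}\frac1{\mu'_j}=-2400\,S_r .$$
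So $\Lambda_r(\sigma,y)\ge(1-\eta)e^{-2400S_r}$. Apply Lemmas 4 and 6 with $\mathcal C=\mathcal P$, and let $\eta\downarrow0$. ∎

### B.5 Proof of Theorem 4

Since $\nu$ has infinite support, its Hankel matrices are positive definite. Near its moments, $I_{k,\tau}/I$ is therefore jointly continuous in $(m_0,\dots,m_{2k})$ and $\tau\ge0$. For any choice of $\lambda$ and $A$, Theorem 2 gives
$$\limsup_{\varepsilon\to0}\overline R(\mathcal C_\varepsilon,2k)\le\frac1{1-\mathcal E_k(\nu)} .$$

For the converse, let $\sigma_\nu$ be the law of $\pm\sqrt t$ with $t\sim\nu$ and a uniform sign. Discarding odd and imaginary parts shows that
$$\Lambda_{2k+1}(\sigma_\nu,0)=\mathcal E_k(\nu).$$
Near $(\sigma_\nu,0)$, the function $\Lambda_{2k+1}$ is continuous in $y$ and in the first $4k+2$ moments of the measure.

Obtain $\sigma_0$ by truncating and smoothing $\sigma_\nu$, and take $\eta$ and $\lambda$ small. The first $4k+2$ moments of $\sigma$ are then as close as we wish to those of $\sigma_\nu$. In particular, we can arrange
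$$\Lambda_{2k+1}(\sigma,y)\ge\mathcal E_k(\nu)-\varepsilon.$$
Finally, take $A\ge1200\sqrt\lambda$ so large that (7) holds with $\mu_j=Aj$.

We must check the spectral moments of (9). Lemma 4 gives $m_0=1+o_P(1)$. Let $T_i$ be the one-dimensional Stein operator of coordinate $i$. For $1\le j\le2k$, independence gives
$$m_j=\sum_i\|\mathcal D_{ij}\phi_i\|_2^2,$$
where $\mathcal D_{ij}=T_i^{j/2}$ for even $j$ and $\mathcal D_{ij}=\partial T_i^{(j-1)/2}$ for odd $j$. When $y\le1$, (10) and the bound $|g^{(l)}|\le6\,l!\,y^lg$ imply
$$\big|\mathcal D_{ij}\phi_i-g\,\xi_i^{(j)}\big|\le C_k\,y\,g\sum_{l<j}|\xi_i^{(l)}| .$$
Also $\sum_i\int\rho g^2(\xi_i^{(l)})^2$ has mean $\int\omega^{2l}d\sigma$ and variance $O(1/d)$. Hence, uniformly in $\theta$,
$$m_j=\int\omega^{2j}d\sigma+O(y)+o_P(1),$$
where the implied constant depends only on $k$ and $\nu$.

For a close enough approximation and small enough $\lambda$, the model (9) thus lies in $\mathcal C_\varepsilon$ with probability tending to one. Lemma 6 gives
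$$\underline R(\mathcal C_\varepsilon,2k+1)\ge\frac1{1-\mathcal E_k(\nu)+\varepsilon}.$$
The minimax risk is nonincreasing in $r$, so the two bounds prove the theorem. ∎
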